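# Logarithmic-Space Algorithms for Estimating Wasserstein and TV Distances from Sample Streams

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how much memory is needed to estimate the distance between two distributions from streams of i.i.d. samples. Basu and Chanda estimate the 1-Wasserstein distance on the line to error $\varepsilon$, with failure probability $\delta$, from $O(\varepsilon^{-2}\log(1/\delta))$ samples and $\widetilde O(1/\varepsilon)$ counters. They assume sub-Weibull tails and bi-Lipschitz distribution functions. We show that, when the two streams are read side by side, the same number of samples and $O(\log(1/\varepsilon)+\log\log(1/\delta))$ **bits** suffice. Both bounds are optimal up to constants. The result holds for every transport cost $\mathcal W_p^p$ and assumes only a bounded moment of order greater than $2p$. We also estimate the Total Variation (TV) distance between Lipschitz densities in logarithmic space, and give summaries of polylogarithmic size for data held by several sources. Finally, we determine up to logarithms how the memory depends on the number of switches between the streams.

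## 1 Introduction

A distance between two distributions is a single number. Existing streaming estimators of Wasserstein and TV distances on the line obtain it by first approximating both distributions. We show that this step can be skipped, with an exponential saving in space.

**Wasserstein Distance.** The estimator SWA of Basu and Chanda (2025) buckets the samples and keeps a Misra–Gries summary of each stream. It estimates $\mathcal W_1$ from $n=O(\varepsilon^{-2}\log(1/\delta))$ samples in $\widetilde O(1/\varepsilon)=\widetilde O(\sqrt n)$ space. Nguyen (2025) estimates $\mathcal W_p^p$ on bounded intervals with quantile sketches of size $\widetilde O(1/\varepsilon)$. Akbari et al. (2026) build offline sketches that preserve $\mathcal W_2^2$ with $O(\varepsilon^{-1/2})$ atoms when the quantile functions are Lipschitz. All these sizes are polynomial in $1/\varepsilon$. Basu and Chanda argue for tightness using a lower bound for frequency estimation, but that bound concerns recovering a whole histogram. This leaves the question:

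> *What is the least memory with which the Wasserstein distance can be estimated from the optimal number of samples?*

**Total Variation (TV) Distance.** For Lipschitz densities, the estimator STVA of Basu and Chanda uses $\widetilde O(\varepsilon^{-3})$ samples and $\widetilde O(1/\varepsilon)$ space. On finite alphabets, memory limits are known to raise the sample complexity of distribution testing (Diakonikolas et al., 2019). Entropy can be estimated with a constant number of words (Acharya et al., 2019; Aliakbarpour et al., 2022), but its unrestricted sample rate requires polynomially many bits (Lyu and Huang, 2026). We therefore ask:

> *Can the TV distance between Lipschitz densities be estimated at the histogram rate without storing a histogram?*

**Multilevel Estimation.** Both distances are integrals of the positive part of an expectation. Multilevel Monte Carlo (Giles, 2008) has been developed for such nested expectations by Bujok et al. (2015), and Giles and Haji-Ali (2019) choose the inner sample sizes adaptively. Applied directly to $\mathcal W_1$ on a bounded interval, the standard scheme costs $O(\varepsilon^{-2}\log^2(1/\varepsilon))$ samples. The usual condition for removing the logarithms is that the inner expectation is rarely near zero. It fails whenever the two CDFs agree on an interval. We remove the logarithms without this condition, by exploiting the fact that increments of a CDF are cheaper to estimate than its values.

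**Our contributions** are as follows.

1. *Estimating Wasserstein distance with optimal samples and space.* For every $p\ge1$, we estimate $\mathcal W_p^p$ from $O(\varepsilon^{-2}\log(1/\delta))$ samples with $O(\log(1/\varepsilon)+\log\log(1/\delta))$ bits (Theorem 7). Atoms, gaps in the support and polynomial tails are allowed.

2. *Estimating TV distance in logarithmic space.* For Lipschitz densities on $\mathbb R^d$, the same space suffices with $O(\varepsilon^{-d-2}\log(1/\delta))$ samples (Theorem 8).

3. *Merging summaries from several sources.* If the sources hold paired samples, one message of polylogarithmic size from each suffices at the sample sizes of SWA and STVA (Theorem 9).

4. *Tightness.* Neither bound of Theorem 7 can be improved (Theorem 10). Our estimators alternate between the streams, which SWA does not need to do. This is unavoidable: with $r\le\varepsilon^{-2/3}$ switches, the space complexity is $\widetilde\Theta(\varepsilon^{-2/3}/r)$ (Theorem 11).

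## 2 Preliminaries

**Notations.** We write $X\sim\mu$ and $Y\sim\nu$ for samples, $F,G$ for the CDFs, and $\mu_n,\nu_n$ for the empirical measures. We put $x_+=\max\{x,0\}$. The symbols $\lesssim$ and $O(\cdot)$ hide constants that depend only on the parameters declared fixed, and a tilde also hides logarithms.

### 2.1 Distances between Probability Distributions

For measures on the line, $\mathcal W_p^p(\mu,\nu)=T_p(\mu,\nu)+T_p(\nu,\mu)$, where
$$T_p(\mu,\nu)=\int_0^1\big(G^{-1}(u)-F^{-1}(u)\big)_+^p\,du .$$
For measures with densities, $\mathrm{TV}(\mu,\nu)=\int(f_\mu-f_\nu)_+$. The following classical identity puts $T_p$ in a similar form (see Bobkov and Ledoux, 2019).

**Lemma 1 (CDF Form of the Transport Cost).** *Let $\rho$ be the measure on $[0,\infty)$ with $\rho([0,s])=ps^{p-1}$, so that $\rho$ is a unit mass at $0$ when $p=1$. Let $\Lambda$ be the image of $dx\,\rho(ds)$ under $(x,s)\mapsto(x,x+s)$. Then*
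$$T_p(\mu,\nu)=\int\big(F(x)-G(y)\big)_+\,\Lambda(dx,dy).$$

### 2.2 Boosting Confidence with Few Counters

The usual median trick stores $\Theta(\log(1/\delta))$ estimates. The summary of Misra and Gries (1982) avoids this.

**Lemma 2 (Boosting).** *Suppose an algorithm with $M$ bits and $n$ samples has error at most $\varepsilon/4$ with probability at least $0.95$. Then error $\varepsilon$ is achievable with probability $1-\delta$, using $O(n\log(1/\delta))$ samples and $O(M+\log\log(1/\delta))$ bits.*

Both lemmas are proved in Appendix A.

## 3 Problem: Estimating Distances from Sample Streams with Bounded Memory

The input consists of two independent i.i.d. streams, one from $\mu$ and one from $\nu$. An *$M$-bit algorithm* is a machine with at most $2^M$ states. Each non-halting state names a stream. The machine reads the next sample of that stream, and chooses its new state from the current state, the sample and fresh randomness. Each halting state carries an output.

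Thus clocks and stored random bits count towards $M$, while computation within a transition is unrestricted. The algorithm *uses $n$ samples* if it always halts after reading at most $n$ from each stream. A *switch* is a change of stream between consecutive reads. Except in Theorem 11, our algorithms read the samples in pairs $(X_i,Y_i)$.

For $\varepsilon,\delta\in(0,1/8]$, an *$(\varepsilon,\delta)$-estimate* is within $\varepsilon$ of its target with probability at least $1-\delta$.

**Structural Assumptions.** The parameters below are known to the algorithm.

**Assumption 3 (Bounded Moment).** $\mathbb E|X|^q\le\sigma^q$ and $\mathbb E|Y|^q\le\sigma^q$.

**Assumption 4 (Lipschitz PDF).** $\mu$ and $\nu$ have $\ell$-Lipschitz densities on $\mathbb R^d$.

Sub-Gaussian and sub-Weibull distributions have moments of every order. Assumption 4 is used only for TV distance.

## 4 Logarithmic-Space Estimators of Wasserstein and TV Distances

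### 4.1 From Distance Estimation to Integrating a Positive Part

By Lemma 1, we must integrate the positive part of the mean of $\mathbf 1\{X\le x\}-\mathbf 1\{Y\le y\}$. We isolate the properties of this random function that we need. Let $\mathcal Q_B$ be the partition of $[0,1)^2$ into $B^2$ equal half-open squares.

**Definition 5 (Regular Random Function).** A measurable random function $Z:[0,1)^2\to\mathbb Z$ is *$K$-regular* if $\mathbb EZ(\omega)^4\le K$ for all $\omega$ and
$$\sum_{Q\in\mathcal Q_B}\ \sup_{\omega,\omega'\in Q}\mathbb E\big(Z(\omega)-Z(\omega')\big)^2\le KB\qquad\text{for every integer }B\ge1. \tag{1}$$
A *probe* draws a fresh copy of $Z$ and returns $Z(\omega)$ or $Z(\omega)-Z(\omega')$, for points chosen beforehand.

Our goal is to estimate $\int D_+$, where $D=\mathbb EZ$.

### 4.2 Integrating with Anchored Pilots

We split the integral according to the size of $D$. The region where $D$ is of order $h$ calls for $(h/\varepsilon)^2$ random points. Locating $D$ to precision $h$ at one point takes $h^{-2}$ probes, so a direct approach pays $\varepsilon^{-2}$ at every scale. We avoid this in two steps.

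*First*, we compute a cheap *pilot* estimate of $D$ at each point. It is the sum of an *anchor*, shared by nearby points, and a local increment, whose variance is small by (1).

*Second*, we pay for a full measurement only when the pilot indicates that the point belongs to the current scale. Each point belongs to boundedly many scales, so these measurements cost $O(\varepsilon^{-2})$ in total. They enter through a first-order correction, as in one-step estimation of functionals (Bickel and Ritov, 1988). The shared anchor error then matters only at second order.

Define the $C^1$ function
$$\phi(x)=\begin{cases}0,&x\le1,\\ 5(x-1)^2-3(x-1)^3,&1\le x\le2,\\ x,&x\ge2.\end{cases}$$
Round $\varepsilon$ down to $8^{-J}$. For $0\le j\le J+1$, put
$$B_j=4^j,\qquad h_j=8^j\varepsilon,\qquad \eta_j=B_j^{-1/3}.$$
Let $\phi_j(x)=h_j\phi(x/h_j)$ for $j\le J$, let $\phi_{J+1}=0$, and let $\iota_j(x)=\phi_j(x)-x\phi_j'(x)$. Let $\Gamma$ be the set of lower-left corners of the squares of $\mathcal Q_L$, where $L=4^{3J+1}$.

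> **Algorithm 1: Anchored Pilot Integrator**
>
> Set $\hat I\gets0$. For each *stage* $j=1,\dots,J+1$ and each $Q\in\mathcal Q_{B_j}$:
>
> 1. **Anchors.** For $i\in\{j-1,j\}$, let $o_i$ be the lower-left corner of the square of $\mathcal Q_{B_i}$ containing $Q$. Let $A_i$ be the mean of $\lceil(\eta_ih_i)^{-2}\rceil$ probes of $Z(o_i)$.
> 2. **Trials.** Repeat $B_j$ times:
>    - Draw $\omega$ uniformly from $Q\cap\Gamma$.
>    - For $i\in\{j-1,j\}$, let $P_i$ be $A_i$ plus the mean of $\lceil\eta_ih_i^{-2}\rceil$ probes of $Z(\omega)-Z(o_i)$.
>    - Set $w\gets\phi_{j-1}'(P_{j-1})-\phi_j'(P_j)$, which lies in $[-3,3]$.
>    - With probability $|w|/3$, let $V$ be $3\,\mathrm{sign}(w)$ times the mean of $\lceil h_j^{-2}\rceil$ probes of $Z(\omega)$. Otherwise let $V=0$.
>    - Set $T\gets V+\iota_{j-1}(P_{j-1})-\iota_j(P_j)$. Add $T/B_j^3$, rounded to a multiple of $\varepsilon^3$, to $\hat I$.
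>
> Return $\hat I$.

**Theorem 6 (Integration Error).** *Fix $K$. Let $Z$ be $K$-regular with $|Z|\le b$, where $b\ge1$, and let $\varepsilon\in(0,1]$. Algorithm 1 stores $O(\log(2b/\varepsilon))$ bits, makes $O(\varepsilon^{-2})$ probes in expectation, and satisfies $\mathbb E(\hat I-\int D_+)^2\lesssim\varepsilon^2$.*

The proof is in Appendix B.

### 4.3 Estimating Wasserstein Distance

For bounded supports, Lemma 1 and Theorem 6 apply after a change of variables. For unbounded supports, we cut the half-plane $\{x\le y\}$ into dyadic shells. Few samples reach a distant shell, so there we build one copy of $Z$ from a large batch of samples. This gives our main result, proved in Appendix C.

**Theorem 7 (PAC Guarantee for Wasserstein Distance).** *Fix $p\ge1$ and $q>2p$. For all $\mu,\nu$ on $\mathbb R$ satisfying Assumption 3, an $(\varepsilon,\delta)$-estimate of $\mathcal W_p^p(\mu,\nu)/\sigma^p$ can be computed with*
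$$O\big(\varepsilon^{-2}\log(1/\delta)\big)\ \text{samples}\qquad\text{and}\qquad O\big(\log(1/\varepsilon)+\log\log(1/\delta)\big)\ \text{bits}.$$
*For $p=1$, the moments may instead be taken about two unknown centres of size at most $R_0\sigma$, at the cost of $O(\log(2+R_0))$ further bits.*

In terms of the stream length $n$, the space falls from the $\widetilde O(\sqrt n)$ of SWA to $O(\log n)$, and the bi-Lipschitz assumption disappears. For $p>1$, the error is measured on the cost $\mathcal W_p^p$. Running with accuracy $\varepsilon^p$ estimates $\mathcal W_p$ itself to within $\varepsilon\sigma$.

### 4.4 Estimating TV Distance

For TV distance, coarser levels can use wider buckets. The standard multilevel scheme is then enough, provided the buckets shrink suitably in the tails (Appendix D).

**Theorem 8 (PAC Guarantee for TV Distance).** *Fix $d\ge1$ and $q>d(d+1)$, and let $\lambda=\max\{1,\ell\sigma^{d+1}\}$. Under Assumptions 3 and 4, an $(\varepsilon,\delta)$-estimate of $\mathrm{TV}(\mu,\nu)$ can be computed with*
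$$O\big(\lambda^d\varepsilon^{-d-2}\log(1/\delta)\big)\ \text{samples}\qquad\text{and}\qquad O\big(\log(\lambda/\varepsilon)+\log\log(1/\delta)\big)\ \text{bits}.$$
*Unknown centres are allowed as in Theorem 7.*

For $d=1$ and constant $\delta$, this also removes the logarithmic factor in the sample bound of STVA. For very small $\delta$, STVA uses fewer samples, because its bound is additive in $\varepsilon^{-2}\log(1/\delta)$. The next result works at that sample size too.

### 4.5 Merging Summaries from Multiple Sources

Suppose $n\ge2$ pairs are divided among at most $n$ numbered sources, in arbitrary fixed amounts. The sources know $n$ and share a random seed.

**Theorem 9 (Polylogarithmic Summaries).** *Fix $\alpha>0$ and $c\ge1$, and suppose that $\mathbb P(|X|>t)$ and $\mathbb P(|Y|>t)$ are at most $c\exp(-t^{1/\alpha})$ for all $t\ge0$. Let $b\in(0,1]$. Each source can compute in one pass a summary such that summaries of consecutive sources merge without loss. With probability $1-\delta$, the fully merged summary gives*

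- *$\mathcal W_1(\mu_n,\nu_n)$ to within $n^{-1/2}$, and*
- *the TV distance between the two empirical histograms of bucket width $b$ to within $(nb)^{-1/2}$.*

*The seed, the working memory and each summary take $O(\log^{2\alpha+5}(n/(b\delta)))$ bits.*

These are the empirical quantities that SWA and STVA approximate. Their sample sizes satisfy $n\gtrsim\varepsilon^{-2}$ and $n\gtrsim\varepsilon^{-2}/b$, respectively, so the added error is $O(\varepsilon)$. The proof is in Appendix E.

### 4.6 Tightness of Sample and Space Complexity

Elementary lower bounds already match Theorem 7.

**Theorem 10 (Lower Bounds).** *For small enough $\varepsilon$, any algorithm with the guarantee of Theorem 7 uses $\Omega(\varepsilon^{-2}\log(1/\delta))$ samples. Whatever finite number of samples it uses, it needs $\Omega(\log(1/\varepsilon)+\log\log(1/\delta))$ bits. For $p=1$, both bounds hold even for bi-Lipschitz CDFs. If instead $p<q<2p$, then $\Omega(\varepsilon^{-q/(q-p)})$ samples are necessary, so the moment threshold $2p$ cannot be lowered.*

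The last theorem quantifies the need to alternate between the streams.

**Theorem 11 (Space versus Switches).** *Consider estimating $\mathcal W_1$ to within a small $\varepsilon$, with probability $2/3$, for distributions on $[0,1]$ with densities in $[1/2,3/2]$. Allow $r$ switches, where $1\le r\le\varepsilon^{-2/3}$. Then $\Omega(\varepsilon^{-2/3}/r)$ bits are necessary with any number of samples, and*
$$O\big(r^{-1}\varepsilon^{-2/3}\log(1/\varepsilon)+\log^3(1/\varepsilon)\big)$$
*bits suffice with $O(\varepsilon^{-2})$ samples.*

Both proofs are in Appendix F.

## 5 Applications: Auditing Fairness and Privacy

**Fairness.** For scores in $[0,1]$, the violation of strong demographic parity between two groups is the $\mathcal W_1$ distance between their score distributions (Jiang et al., 2020). By Theorem 7, an auditor who samples the groups alternately needs only a constant number of registers. The guarantee covers models with discrete scores, such as decision trees.

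**Privacy.** Differential privacy is characterised by the hockey-stick divergence $\int(f_\mu-\tau f_\nu)_+$ (Balle et al., 2018). For fixed $\tau\ge1$, Theorem 8 holds for this divergence too, by replacing $f_\nu$ with $\tau f_\nu$ in Appendix D.

## 6 Discussions and Future Works

On the line, transport costs can be estimated with the optimal number of samples and the optimal number of bits simultaneously. Unlike histogram summaries, our estimators return only the distance and rely on the i.i.d. order of the samples. We do not claim that the sample bound of Theorem 8 is optimal. Our methods also leave open the memory needed for sample-optimal estimation of $\mathcal W_1$ in higher dimensions.

# Appendix

Our algorithms decide how a sample will be used before reading it. In the analysis we may therefore give every potential probe and every subroutine its own independent samples.

## A Proofs of the Preliminary Lemmas

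**Proof of Lemma 1.** For real $a,a'$, Fubini's theorem gives
$$\Lambda\{(x,y):a\le x,\ y<a'\}=\int(a'-a-s)_+\,\rho(ds)=\int_0^{(a'-a)_+}\rho([0,t])\,dt=(a'-a)_+^p .$$
Take $a=F^{-1}(u)$ and $a'=G^{-1}(u)$. The conditions $a\le x$ and $y<a'$ then say $G(y)<u\le F(x)$. Integrating over $u\in(0,1)$ gives the claim. ∎

**Proof of Lemma 2.** Run the algorithm $t=O(\log(1/\delta))$ times in sequence. Round each output to the nearest multiple of $\varepsilon$ and feed it to a Misra–Gries summary with three counters. This summary never overestimates a frequency, and underestimates it by at most $t/4$. Return the value with the largest counter.

By Hoeffding's inequality, with probability $1-\delta$ at least $0.9t$ runs have error at most $\varepsilon/4$. Their outputs round to at most two values, so some counter ends at $0.45t-0.25t=0.2t$ or more. The returned value thus occurs more than $0.1t$ times. It therefore comes from an accurate run, and its error is at most $3\varepsilon/4$. Each stored value takes $M$ bits, and each counter takes $O(\log t)$ bits. ∎

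## B Estimation Guarantee of Algorithm 1 (Theorem 6)

We use throughout that $h_j^2=B_j^3\varepsilon^2$, that $B_j=\eta_j^{-3}$, and that $\sum_j\eta_j\lesssim1$. Parameters with indices $j-1$ and $j$ differ by constant factors.

**Step 1: Properties of the smoothing.** We have $0\le\phi_i'\le3$. For $i\le J$, we also have $|\phi_i(x)-x_+|\le2h_i$. The second derivative $\phi_i''$ is bounded by $10/h_i$ and vanishes outside $[h_i,2h_i]$. Define the linearisation error
$$g_i(x,z)=\phi_i(z)-\phi_i(x)-\phi_i'(x)(z-x)=\int_z^x(u-z)\phi_i''(u)\,du .$$
The integral form gives
$$|g_i(x,z)|\le10|x-z|,\qquad |g_i(x,z)-g_i(x',z)|\le\frac{10}{h_i}|x-x'|\max\{|x-z|,|x'-z|\}. \tag{2}$$
We also have
$$|\phi_i'(x)-\phi_i'(z)|\,(h_i^2+z^2)\lesssim h_i|x-z|+(x-z)^2. \tag{3}$$
For $|z|\le4h_i$, this follows from the bound on $\phi_i''$. For $|z|>4h_i$, the left side is $O(z^2)$ and vanishes unless $|x-z|\ge|z|/2$.

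**Step 2: Errors of the pilots.** Fix a stage $j$. Let $\overline{\mathbb E}$ denote expectation for a uniformly chosen one of its $B_j^3$ trials. Under $\overline{\mathbb E}$, the point $\omega$ is uniform on $\Gamma$. Abbreviate $D=D(\omega)$, and write
$$P_i=D+\alpha_i+\beta_i,$$
where $\alpha_i=A_i-D(o_i)$ is the anchor error and $\beta_i$ is the increment error. Given $\omega$, the two errors are independent and centred. The fourth-moment bound and (1) give
$$\overline{\mathbb E}[\alpha_i^4\mid\omega]\lesssim(\eta_ih_i)^4,\qquad \overline{\mathbb E}\beta_i^2\le\frac K{B_i}\cdot\frac{h_i^2}{\eta_i}=K(\eta_ih_i)^2. \tag{4}$$

**Step 3: Bias.** Let $\psi_j=\phi_{j-1}-\phi_j$. The definitions give
$$T=(V-wD)+\psi_j(D)-g_{j-1}(P_{j-1},D)+g_j(P_j,D), \tag{5}$$
and $V-wD$ has mean zero given $\omega$ and the pilots.

The law of $(\omega,P_i)$ under $\overline{\mathbb E}$ is the same in every stage that uses the index $i$. So $\Theta_i=\overline{\mathbb E}[\phi_i(D)-g_i(P_i,D)]$ is well defined, and stage $j$ contributes $\Theta_{j-1}-\Theta_j$ in expectation. Since $\Theta_{J+1}=0$, the mean of $\hat I$ before rounding is $\Theta_0$.

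By (2) and (4), $\Theta_0$ is within $O(\varepsilon)$ of the average of $D_+$ over $\Gamma$. By (1) and Cauchy–Schwarz, that average is within $\sqrt{K/L}\lesssim\varepsilon$ of $\int D_+$. There are $\sum_jB_j^3\lesssim\varepsilon^{-2}$ trials, so rounding changes $\hat I$ by $O(\varepsilon)$.

**Step 4: Each point belongs to few scales.** For $j\le J$, let $\pi_j$ be the fraction of points of $\Gamma$ with $D\in[h_{j-1},2h_j]$. Put $\pi_{J+1}=1$. A real number lies in at most two of these intervals, so $\sum_j\pi_j\le3$.

For $j\le J$, the functions $\psi_j$ and $\psi_j'$ vanish outside $[h_{j-1},2h_j]$, and $|\psi_j|\le4h_j$. For $j=J+1$, we have $|\psi_j(D)|\le3|D|$ and $|D|\le K^{1/4}\lesssim h_j$. In both cases,
$$\overline{\mathbb E}\psi_j(D)^2+\overline{\mathbb E}\big[|\psi_j'(D)|(h_j^2+D^2)\big]\lesssim\pi_jh_j^2. \tag{6}$$
Since $|w|\le|\psi_j'(D)|+\sum_{i\in\{j-1,j\}}|\phi_i'(P_i)-\phi_i'(D)|$, equations (3), (4) and (6) yield
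$$\overline{\mathbb E}\big[|w|(h_j^2+D^2)\big]\lesssim(\pi_j+\eta_j)h_j^2. \tag{7}$$

**Step 5: Variance.** In (5), write $g_i(P_i,D)=g_i(D+\beta_i,D)+r_i$. We bound the variance of the stage average of each resulting term.

*(i)* Given all points and pilots, the terms $V-wD$ are independent and centred. Their conditional second moments are $O(|w|(h_j^2+D^2))$. By (7), their average has variance
$$O\big((\pi_j+\eta_j)h_j^2/B_j^3\big)=O\big((\pi_j+\eta_j)\varepsilon^2\big).$$

*(ii)* The terms $\psi_j(D)$ are independent across trials. By (6), their average has variance $O(\pi_j\varepsilon^2)$.

*(iii)* The terms $g_i(D+\beta_i,D)$ do not involve the anchor errors, so they are independent across trials. By (2) and (4), their average has variance $O(\eta_j^2\varepsilon^2)$.

*(iv)* By (2), $|r_i|\lesssim|\alpha_i|(|\alpha_i|+|\beta_i|)/h_i$. By (4) and conditional independence, $\overline{\mathbb E}r_i^2\lesssim\eta_j^4h_j^2$. These terms are dependent within a square, but the $B_j^2$ squares are independent. Applying Jensen's inequality within each square, their average has variance at most
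$$B_j^{-2}\,\overline{\mathbb E}r_i^2\lesssim\eta_j^4B_j\varepsilon^2=\eta_j\varepsilon^2 .$$

Stage $j$ thus has variance $O((\pi_j+\eta_j)\varepsilon^2)$. The stages are independent, so the total variance is $O(\varepsilon^2)$. With Step 3, this proves the error bound.

**Step 6: Probes and space.** In stage $j$, the ceilings add $O(B_j^3)$ probes. Apart from these, the anchors take $O(B_j^2(\eta_jh_j)^{-2})=O(\eta_j\varepsilon^{-2})$ probes, and the increments take $O(B_j^3\eta_jh_j^{-2})=O(\eta_j\varepsilon^{-2})$. By (7), the measurements $V$ take
$$O\big(B_j^3h_j^{-2}\,\overline{\mathbb E}|w|\big)=O\big((\pi_j+\eta_j)\varepsilon^{-2}\big)$$
probes in expectation. Summing over $j$ gives $O(\varepsilon^{-2})$.

The algorithm stores its loop counters, one point of $\Gamma$, five integer sums of probes, and $\hat I$. Each takes $O(\log(2b/\varepsilon))$ bits. ∎

## C Estimation Guarantee for Wasserstein Distance (Theorem 7)

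**Lemma 12 (One-Sided Cost).** *Fix $p\ge1$ and $q>2p$. Suppose $\mathbb P(X<-t)\le t^{-q}$ and $\mathbb P(Y>t)\le t^{-q}$ for all $t\ge1$. Then $T_p(\mu,\nu)$ can be estimated to within $O(\varepsilon)$, with probability $0.99$, using $O(\varepsilon^{-2})$ samples and $O(\log(1/\varepsilon))$ bits.*

**Proof. Step 1: Shells.** Partition $\{x\le y\}$ into $\Omega_0=\{-1\le x\le y\le1\}$ and, for $k\ge1$,
$$\Omega_k=\{-2^k\le x<-2^{k-1},\ x\le y\le2^k\},\qquad \Omega_k'=\{-2^{k-1}\le x\le y,\ 2^{k-1}<y\le2^k\}.$$
For shell $k$, map $(u,v)\in[0,1)^2$ to
$$x=2^k(2u-1),\qquad y=x+2^{k+1}v^{1/(p-1)},$$
with $y=x$ when $p=1$. Both $x$ and $y$ are nondecreasing in $u$ and in $v$. On the shell, $\Lambda$ equals $\Lambda_k=p2^{(k+1)p}$ times the image of Lebesgue measure.

For $k\ge1$, put $\tau_k=2^{-q(k-1)}$. We have $F(x)\le\tau_k$ on $\Omega_k$, and $1-G(y)\le\tau_k$ on $\Omega_k'$. So shell $k$ contributes at most $\Lambda_k\tau_k\lesssim2^{-(q-p)k}$ to the integral in Lemma 1. We discard the shells beyond $k^*=\lceil\log_2(1/\varepsilon)/(q-p)\rceil$, at a cost of $O(\varepsilon)$.

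**Step 2: Cutting each shell.** Let $\theta=(q-2p)/5$ and $\gamma_k=c_02^{-\theta k}$, with $c_0$ chosen so that $\sum_{k\ge1}\gamma_k=10^{-3}$. Put
$$t_k=\lfloor\gamma_k/\tau_k\rfloor,\qquad b_k=\lceil\gamma_k^2/\tau_k\rceil .$$
To process $\Omega_k$, let $y^*$ be the minimum of $t_k$ fresh samples from $\nu$, with $y^*=\infty$ if $t_k=0$. Call this cut *good* if
$$G(y^*)\ge\tau_k\qquad\text{and}\qquad\nu((-\infty,y^*))\le\tau_k/\gamma_k^2 .$$
Since $\mathbb P(G(Y)<\tau_k)\le\tau_k$, the first condition fails with probability at most $t_k\tau_k\le\gamma_k$. By exchangeability, $\mathbb E\,\nu((-\infty,y^*))\le1/(t_k+1)\le\tau_k/\gamma_k$. By Markov's inequality, the second condition also fails with probability at most $\gamma_k$.

Given a good cut, $(F(x)-G(y))_+$ vanishes on $\Omega_k\cap\{y\ge y^*\}$. From a batch of $b_k$ pairs, define
$$Z(u,v)=\mathbf 1\{(x,y)\in\Omega_k,\ y<y^*\}\sum_{i=1}^{b_k}\big(\mathbf 1\{X_i\le x\}-\mathbf 1\{Y_i\le y\}\big).$$
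The contribution of $\Omega_k$ is then exactly $(\Lambda_k/b_k)\int(\mathbb EZ)_+$.

The piece $\Omega_k'$ is symmetric. Let $x^*$ be the maximum of $t_k$ samples from $\mu$, with $x^*=-\infty$ if $t_k=0$. Call it good if $\mu([x^*,\infty))\ge\tau_k$ and $\mu((x^*,\infty))\le\tau_k/\gamma_k^2$, and use
$$Z(u,v)=\mathbf 1\{(x,y)\in\Omega_k',\ x\ge x^*\}\sum_{i=1}^{b_k}\big(\mathbf 1\{Y_i>y\}-\mathbf 1\{X_i>x\}\big).$$
For $\Omega_0$, use the first formula with $b_0=1$ and $y^*=\infty$. All cuts are good with probability at least $0.996$. From now on, condition on good values of the cuts.

**Step 3: Regularity.** For $\Omega_k$ with $k\ge1$, let $N$ count the samples in the batch with $X_i<-2^{k-1}$ or $Y_i<y^*$. For $\Omega_k'$, count those with $Y_i>2^{k-1}$ or $X_i>x^*$. For $\Omega_0$, let $N=2$. In each case $N$ is a sum of independent indicators with $\mathbb EN\le4$, so $\mathbb EN^4$ is bounded by an absolute constant.

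Only the counted samples affect $Z$. Call a subset of $[0,1)^2$ *monotone* if it or its complement is closed under increasing the coordinates. Then $Z$ is a signed sum of at most $N$ indicators, each of an intersection of at most five monotone sets. In particular, $|Z|\le N$.

If a square of $\mathcal Q_B$ meets an upward-closed set, every later square on the same rising diagonal lies inside that set. So a monotone set splits at most one square on each of the $2B-1$ diagonals. Hence $Z$ is nonconstant on at most $10NB$ squares, and it varies by at most $N$ on each. The left side of (1) is therefore at most $10B\,\mathbb EN^3$. Thus $Z$ is $K$-regular for an absolute constant $K$.

**Step 4: Error and samples.** Process the pieces one after another. On a piece of shell $k$, run Algorithm 1 with accuracy
$$\varepsilon_k=\min\{1,\ \varepsilon2^{-\theta k}b_k/\Lambda_k\},$$
multiply the output by $\Lambda_k/b_k$, and add it to a running total kept to precision $\varepsilon^2$. By Theorem 6, the expected absolute error of the total is $O(\varepsilon\sum_k2^{-\theta k})=O(\varepsilon)$.

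A probe takes $b_k$ pairs. The expected number of pairs spent on the probes of a piece is therefore at most a constant times
$$\frac{b_k}{\varepsilon_k^2}\le b_k+\frac{4^{\theta k}\Lambda_k^2}{b_k\varepsilon^2}\lesssim b_k+\varepsilon^{-2}2^{(2p-q+4\theta)k}=b_k+\varepsilon^{-2}2^{-\theta k}.$$
Moreover, $\sum_{1\le k\le k^*}(b_k+t_k)\lesssim2^{qk^*}\lesssim\varepsilon^{-q/(q-p)}\le\varepsilon^{-2}$, because $q>2p$. So the expected total is $O(\varepsilon^{-2})$.

Abort after $C\varepsilon^{-2}$ pairs. For a large constant $C$, Markov's inequality bounds the probability of aborting, or of an error above $C\varepsilon$, by $0.006$.

**Step 5: Space.** We have $|Z|\le b_k$, and both $b_k$ and $1/\varepsilon_k$ are polynomial in $1/\varepsilon$. A probe is a running sum over its batch.

The cut $y^*$ is compared only with the values that $y$ takes on $\Gamma$. It therefore suffices to store how many of these values lie below $y^*$, and this integer can be maintained as a running minimum. The cut $x^*$ is stored in the same way. The total is $O(\log(1/\varepsilon))$ bits. ∎

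**Proof of Theorem 7.** Rescale so that $\sigma=1$. By Markov's inequality, Lemma 12 applies to both $(\mu,\nu)$ and $(\nu,\mu)$. Add the two estimates, reduce $\varepsilon$ by a constant factor, and apply Lemma 2.

Now let $p=1$ and let the centres be unknown. Clip one sample from each stream to $[-R_0,R_0]$ and round it to an integer, obtaining $c_\mu$ and $c_\nu$. With probability at least $0.995$, both are within $21$ of the respective centres. Then $X-c_\mu$ and $Y-c_\nu$ have $L^q$ norm at most $22$.

Exchanging the streams if necessary, assume $c_\mu\ge c_\nu$. Then $(X-c_\nu)/22$ and $(Y-c_\nu)/22$ satisfy the one-sided hypotheses of Lemma 12, so we can estimate $T_1(\mu,\nu)$. Since $|a|=2a_+-a$,
$$\mathcal W_1(\mu,\nu)=2T_1(\mu,\nu)+\mathbb EX-\mathbb EY .$$
To estimate each mean, average $O(\varepsilon^{-2})$ samples, each clipped to within $1/\varepsilon$ of its estimated centre and rounded to a multiple of $\varepsilon$. The bias and standard deviation are $O(\varepsilon)$. The total error is thus $O(\varepsilon)$ with probability at least $0.95$, and Lemma 2 finishes the proof. ∎

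## D Estimation Guarantee for TV Distance (Theorem 8)

Rescale so that $\sigma=1$. The densities are then $\lambda$-Lipschitz. Let $D=f_\mu-f_\nu$.

**Step 1: Weights.** Keep the unit cubes $C_z=z+[0,1)^d$ with $z\in\mathbb Z^d$ and $|z|\le\sqrt d+1/\varepsilon$. The other cubes contribute at most $\varepsilon$ to $\int D_+$.

Give the kept cubes probabilities $w_z\propto(1+|z|)^{-q/(d+1)}$. The normalising sum is bounded because $q>d(d+1)$. With $M_z=(\mu+\nu)(C_z)$, Assumption 3 gives
$$\sum_zM_zw_z^{-(d+1)}\lesssim1. \tag{8}$$
If the centres are unknown, estimate them coordinatewise as in Appendix C. Keep the cubes within $O(1/\varepsilon)$ of either estimate, and average the two translated weight sequences. Then (8) still holds.

Draw $z$ with probability $w_z$, draw $t$ uniformly in $C_z$, and put $U=D(t)_+/w_z$. Then $|\mathbb EU-\mathrm{TV}(\mu,\nu)|\lesssim\varepsilon$.

**Step 2: Buckets.** Let $h_j=2^j\varepsilon$ for $0\le j\le J$, where $J$ is the largest index with $h_J^{d+2}\le\lambda^d$. At level $j$, divide $C_z$ into $\lceil\lambda/(h_jw_z)\rceil^d$ equal cubes. Let $P_j(t)$ be the difference of the two histogram density estimates at $t$, computed from $m_j=\lceil\lambda^dh_j^{-d-2}\rceil$ fresh pairs. The quantities inside both ceilings are at least $1$.

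On $C_z$, the bias of $P_j(t)$ is $O(h_jw_z)$. The integral of its variance over $C_z$ is at most $M_z\lceil\lambda/(h_jw_z)\rceil^d/m_j\lesssim h_j^2M_zw_z^{-d}$. So by (8), the variable $U_j=P_j(t)_+/w_z$ satisfies
$$\mathbb E(U_j-U)^2\lesssim h_j^2\sum_z\big(w_z+M_zw_z^{-(d+1)}\big)\lesssim h_j^2 .$$

A $\lambda$-Lipschitz density $f$ is at least $f(t)/2$ on the ball of radius $f(t)/(2\lambda)$ about $t$, so $\|f\|_\infty\lesssim\lambda^{d/(d+1)}$. Hence
$$\mathbb EU^2\le\|f_\mu\|_\infty\sum_zM_z/w_z\lesssim\lambda^{d/(d+1)}\lesssim h_J^2 .$$
With $U_{J+1}=0$, it follows that $\mathbb E(U_j-U_{j+1})^2\lesssim h_j^2$ for all $j\le J$, where both terms use the same $t$.

**Step 3: The estimator.** For each $j\le J$, average $6^j$ independent copies of $U_j-U_{j+1}$, and add the averages. The mean is $\mathbb EU_0=\mathrm{TV}(\mu,\nu)+O(\varepsilon)$. The variance is $O(\sum_jh_j^26^{-j})=O(\varepsilon^2)$. The number of pairs is $O(\sum_j6^jm_j)=O(\lambda^d\varepsilon^{-d-2})$, since $2^{d+2}>6$.

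For one copy we store only $z$, the indices of the two buckets containing $t$, and their counts. We round each copy to a multiple of $\varepsilon/(J+1)$ and keep exact running sums. This takes $O(\log(\lambda/\varepsilon))$ bits, in addition to any estimated centres. Chebyshev's inequality and Lemma 2 finish the proof. ∎

## E Guarantee of the Merged Summaries (Theorem 9)

**Lemma 13 (Tree Summary).** *Let $k$ be a power of two, and let $\xi_1,\dots,\xi_n\in\{-1,0,1\}^k$ be i.i.d. with $\|\xi_i\|_2^2\le\kappa$, divided among the sources. For $\gamma\in(0,1]$, there are one-pass summaries, mergeable across consecutive sources, that give $\|\sum_i\xi_i\|_1$ to within $\gamma\sqrt{k\kappa n}$ with probability $1-\delta$. They use $O(\gamma^{-2}\log^2(1/\delta)\log^3(nk))$ bits.*

**Proof. Step 1: Telescoping.** Address each vector by its source and its local index. The addresses are leaves of a binary tree of depth $H=2\lceil\log_2n\rceil$. Let $S_v$ be the sum of the vectors below node $v$.

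Taking absolute values coordinatewise, put $\Delta_v=|S_v|$ at a leaf. At a node with children $v0$ and $v1$, put
$$\Delta_v=|S_v|-|S_{v0}|-|S_{v1}| .$$
These are the antithetic differences of nested multilevel Monte Carlo (Bujok et al., 2015), and they sum to $|S_{\rm root}|$.

Let $h$ be a uniform pairwise independent hash function from nodes to coordinates. Given the data, the statistic $k\sum_v\Delta_v(h(v))$ has mean $\|S_{\rm root}\|_1$ and variance at most $k\sum_v\|\Delta_v\|_2^2$.

**Step 2: Variance.** Let $\tilde S_v=S_v-\mathbb ES_v$. Fix an internal node and a coordinate. There $\Delta_v$ is zero unless $S_{v0}$ and $S_{v1}$ have opposite signs, in which case $|\Delta_v|=2\min\{|S_{v0}|,|S_{v1}|\}$. The two means are nonnegative multiples of the same number, so in that case one child satisfies $|S|\le|\tilde S|$. Therefore
$$\sum_v\|\Delta_v\|_2^2\le\kappa n+4W^2,\qquad\text{where }W^2=\sum_v\|\tilde S_v\|_2^2 .$$
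We have $\mathbb EW^2\le\kappa n(H+1)$, and changing one vector changes $W$ by at most $2\sqrt{\kappa(H+1)}$. By McDiarmid's inequality, $W^2\lesssim\kappa nH\log(1/\delta)$ with probability $1-\delta/2$.

As in Alon et al. (1999), take the median of $O(\log(1/\delta))$ averages, each over $O(\gamma^{-2}H\log(1/\delta))$ independent hash functions. On the event above, this has the claimed accuracy with probability $1-\delta/2$.

**Step 3: Merging.** For one hash function, the summary of an interval of addresses has two parts. The first is the sum of $\Delta_v(h(v))$ over nodes whose leaves all lie in the interval. The second covers the at most $2H$ nodes whose leaves lie partly in the interval, and records the interval's contributions to $S_{v0}(h(v))$ and $S_{v1}(h(v))$.

To merge adjacent intervals, add the matching counters and move each newly completed node into the first part. Reading a vector is a merge with a one-address interval, and unused addresses hold zero. Each hash function needs $O(H\log(nk))$ bits, including its seed. ∎

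**Proof of Theorem 9.** Let $R=\log^\alpha(4cn/\delta)\ge1$. All samples lie in $[-R,R]$ with probability at least $1-\delta/2$. Apply Lemma 13 twice, with $\gamma=1/(4R)$ and failure probability $\delta/4$.

For $\mathcal W_1$, choose a power of two $k\in[8R\sqrt n,16R\sqrt n]$. Take thresholds $t_1,\dots,t_k$ with spacing $2R/k$ in $[-R,R]$, and let $\xi_i=(\mathbf 1\{X_i\le t_j\}-\mathbf 1\{Y_i\le t_j\})_j$, so that $\kappa=k$. The quantity $\frac{2R}{kn}\|\sum_i\xi_i\|_1$ is a Riemann sum for $\mathcal W_1(\mu_n,\nu_n)$. The integrand has variation at most $2$, so the Riemann error is at most $4R/k\le1/(2\sqrt n)$. The summary adds at most $2R\gamma/\sqrt n=1/(2\sqrt n)$.

For TV distance, cover $[-R,R]$ by $k\le8R/b$ buckets, with $k$ a power of two. Let $\xi_i$ be the difference of the bucket indicator vectors of $X_i$ and $Y_i$, so that $\kappa=2$. The target is $\frac1{2n}\|\sum_i\xi_i\|_1$, and the error is at most $\gamma\sqrt{k/(2n)}\le(nb)^{-1/2}$. ∎

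## F Proofs of Tightness

**Proof of Theorem 10.** Take $\sigma=1$. Let $\nu=\mu_0$ and $\mu=(1-\theta)\mu_0+\theta\mu_1$. If $\mu_0$ and $\mu_1$ are point masses at $0$ and $1$, then $\mathcal W_p^p(\mu,\nu)=\theta$. For $p=1$, we may instead take any two distinct distributions on $[0,1]$ with bi-Lipschitz CDFs, since $\mathcal W_1(\mu,\nu)=\theta\,\mathcal W_1(\mu_0,\mu_1)$.

In either case, the algorithm distinguishes $\theta=1/2\pm C\varepsilon$ for a suitable constant $C$. The Kullback–Leibler divergence per sample is $O(\varepsilon^2)$. The Bretagnolle–Huber inequality gives $2\delta\ge\frac12e^{-O(n\varepsilon^2)}$, which is the sample bound.

If a run revisited a state with positive probability, it could repeat that loop arbitrarily often, violating any finite sample bound. So on these inputs the algorithm almost surely reads fewer than $2^M$ samples. Hence $2^M\gtrsim\varepsilon^{-2}\log(1/\delta)$.

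Finally, let $p<q<2p$ and let $\nu$ be the point mass at $0$. Compare $\mu=\nu$ with the measure obtained by moving mass $\tau=(3\varepsilon)^{q/(q-p)}$ to the point $\tau^{-1/q}$. Both satisfy Assumption 3, and their costs are $0$ and $3\varepsilon$. Distinguishing them takes $\Omega(1/\tau)$ samples. ∎

**Proof of Theorem 11. Lower bound.** Suppose two parties hold $u,v\in\{0,1\}^k$. Chakrabarti and Regev (2012) prove that deciding, with probability $2/3$, whether the Hamming distance is at least $k/2+\sqrt k$ or at most $k/2-\sqrt k$ takes $\Omega(k)$ bits of communication, with any number of rounds.

Divide $[0,1]$ into $k$ equal intervals. On interval $i$, let $\mu_u$ have density $1$ if $u_i=0$. If $u_i=1$, let it have density $3/2$ on the left half and $1/2$ on the right half. Where $u_i\ne v_i$, the two CDFs differ by a triangle of area $1/(8k^2)$, so
$$\mathcal W_1(\mu_u,\mu_v)=\frac{\mathrm{Ham}(u,v)}{8k^2}.$$
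Take the largest $k$ with $8\varepsilon<k^{-3/2}$, so that an $\varepsilon$-accurate estimate decides the problem. Each party generates its own stream and sends the state at every switch. Thus $rM+1=\Omega(k)=\Omega(\varepsilon^{-2/3})$.

**Upper bound.** Let $m=\lceil\varepsilon^{-2}/r\rceil$ and $n=rm$. Read $r$ blocks, each consisting of $m$ samples from one stream followed by $m$ from the other. Reversing the order in successive blocks makes exactly $r$ switches.

Let $D_i$ be the difference of the empirical CDFs in block $i$. The function $a(t)=\mathbb E|D_i(t)|$ is $3$-Lipschitz. Also $\mathrm{Var}|D_i(t)|\le1/m$, so any average of $|D_i|$ over fixed points has variance at most $1/m$. In particular,
$$U=\frac1r\sum_{i=1}^r\int_0^1|D_i|$$
has mean $\int a$ and variance at most $1/n$.

We estimate $\int a$ by stratified sampling. Divide $[0,1]$ into $g=r\lceil\varepsilon^{-2/3}/r\rceil$ equal intervals, and assign $g/r$ of them to each block. Before block $i$, draw a uniform point $t$ in each of its intervals, rounded to a multiple of $1/n$. During the block, compute $|D_i(t)|$ at these points. This takes $O((g/r)\log n)$ bits.

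Let $\hat U$ be the average of all $g$ values. Its mean is $\int a+O(1/n)$. Given the points, its variance is at most $1/n$. Its conditional mean has variance $O(g^{-3})$, because $a$ is Lipschitz. Hence $\mathbb E(\hat U-U)^2\lesssim\varepsilon^2$.

In parallel, run the summary of Lemma 13 with $\Theta(\sqrt n)$ equally spaced thresholds in $[0,1]$. Use the blocks as leaves and keep only the terms of internal nodes. Their counters are sums, so the order within a block does not matter. After scaling, these terms telescope to a Riemann sum for $\mathcal W_1(\mu_n,\nu_n)-U$. Step 2 of that proof applies unchanged, so $O(\log^3n)$ bits give this difference to within $O(\varepsilon)$ with probability $0.9$.

Add $\hat U$ to this estimate. Since $\mathbb E|\mathcal W_1(\mu_n,\nu_n)-\mathcal W_1(\mu,\nu)|\le n^{-1/2}$ on $[0,1]$, the total error is $O(\varepsilon)$ with probability at least $2/3$. Reducing $\varepsilon$ by a constant factor completes the proof. ∎
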